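# Attention Needs a Majority: Similarity-Weighted Federated Learning with Mobile Users

Claude

*Autonomous unpublished manuscript*

**Abstract**—Attention, which weights uploads by similarity scores, has been proposed as a remedy for user mobility in hierarchical federated learning (HFL). We determine how many users it must consult in order to converge. Firstly, we study all rules whose weights are measurable functions of the inner products among recent uploads. In high dimension, a rule that consults fewer than half of the $M$ users either keeps its expected update collinear with the plain average, or cycles forever on some strongly convex problem, despite a vanishing learning rate. Secondly, we design an attention rule that consults $\lceil M/2\rceil+1$ users, changes the expected direction, and converges to the exact minimizer. The threshold is thus sharp up to one user. On a line of $N$ cells with handover and staying probability $p_s$, effective edge attention consequently needs a memory of order $N^2/(1-p_s)$ rounds, and this suffices. Finally, we show that the cosine attention of mobility-aware cluster federated learning has attracting cycles already in dimension two.

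**Index Terms**—Hierarchical federated learning, user mobility, attention, limit cycles, convergence analysis

## I. Introduction

Federated learning trains a model on data that remain with their owners [2], and HFL places edge access points (APs) between the users and the cloud [3]. Feng et al. [1] added Markovian user mobility to this architecture. Mobility can hurt, because roaming users miss their uploads [1]. It can also help, because they mix data across cells [4]. A survey is given in [5].

The remedy proposed in [1] is mobility-aware cluster federated learning (MACFL). It lets a roaming user upload to its new AP, and it replaces equal weights by a softmax of cosine similarities. Related attention weights appear in [6]–[8], and [1] names richer data-driven aggregation as the next step. However, these weights depend on the iterates, whereas the analysis in [1] handles them as constants. The same obstacle to a convergence theorem is noted in [9].

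Nonlinear aggregation is known to be biased on heterogeneous data [10]. The closest work to ours is by Boudou et al. [11], who show that non-affine aggregation cannot preserve the monotonicity of convex gradients. This does not decide convergence, and indeed our convergent rule is non-affine. Cycles have been exhibited for federated averaging on non-convex losses [12] and for multi-loss optimization [13].

Three questions remain. *Firstly*, can an aggregator that sees a changing fraction of the users apply attention and still converge, even to a biased model? *Secondly*, does remembering past uploads help, and how does the required memory depend on mobility? *Finally*, does MACFL itself converge? We answer them as follows.

- We prove a dichotomy for similarity-based rules, allowing memory, randomization and discontinuities. Attention that consults a minority of the users either has no effect on the expected direction or has an attracting cycle (Theorem 1).
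- We construct majority attention, which is effective and exactly convergent (Theorem 2). Together, the two theorems locate the threshold up to one user and determine the order of the required memory.
- We construct cycles of MACFL for every mobility matrix and all positive attention parameters (Theorem 3).

## II. System Model

### A. Network Setup

There are $M\ge3$ users, $N\ge2$ APs and one cloud server. User $m$ has a loss $F_m:\mathbb R^d\to\mathbb R$, and the objective is $f=\frac1M\sum_mF_m$. A *problem* is a tuple of $C^\infty$, strongly convex losses with Lipschitz gradients. In round $t$, user $m$ computes
$$v_m^t=\nabla F_m(w^t)+\xi_m^t,$$
where the $\xi_m^t$ are independent $\mathcal N(0,s^2I)$ vectors and $s>0$ is arbitrary but fixed.

Except in Section V-B, every local step is followed by edge and cloud aggregation ($\kappa_1=\kappa_2=1$ in the notation of [1]). Hence no failure below is caused by client drift.

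### B. User Mobility Model

We use the Markov model of [1]. The cells form a connected graph. A user in cell $i$ stays with probability $p_i\in(0,1)$, and otherwise moves to a uniformly chosen neighbor. Users move independently and start in stationarity. Let $X^t=(X_m^t)_m$ list their cells at the start of round $t$.

Under *handover*, every user uploads to the AP of cell $X_m^{t+1}$. Under *dropout*, it does so only if $X_m^{t+1}=X_m^t$. Let $q>0$ be the probability that a given user uploads.

The *aggregators* are either the $N$ APs (*edge attention*) or the cloud alone, to which all uploads are relayed (*cloud attention*). Aggregator $i$ receives the uploads of a cohort $\mathcal S_i^t$. For a memory of $k$ rounds, its *coverage* is
$$\rho_i=\Pr\big(m\in\mathcal S_i^{t-k+1}\cup\dots\cup\mathcal S_i^t\big),\qquad \rho=\max_i\rho_i .$$

## III. HFL with Attentive Aggregation

### A. Algorithm Description

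In an *attention scheme with memory $k$*, each aggregator with a nonempty cohort chooses a probability vector $(\beta_{i,m}^t)_{m\in\mathcal S_i^t}$. This vector is a fixed measurable function of:

- the inner products among the uploads that the aggregator received in the last $k$ rounds;
- the movements of the users in those rounds;
- a fresh random seed.

Relabeling the users must relabel the weights, in distribution over the seed. The weights in the first $k-1$ rounds are arbitrary. The class includes softmax weights built from cosines or distances between uploads, similarity to the cohort mean or to the previous round as in [8], Krum, and the geometric median.

The model is updated by
$$w^{t+1}=w^t-\eta_tY^t,\qquad Y^t=\sum_i\frac{|\mathcal S_i^t|}{M}\sum_{m\in\mathcal S_i^t}\beta_{i,m}^tv_m^t, \tag{1}$$
with $\eta_t=(t+t_0)^{-\alpha}$, $t_0\ge1$ and a fixed $\alpha\in(\frac12,1]$.

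We measure a scheme by two quantities.

*1) Context size.* The attention term of aggregator $i$ is
$$D_i=\sum_{m\in\mathcal S_i^t}\big(\beta_{i,m}^t-|\mathcal S_i^t|^{-1}\big)v_m^t .$$
The *context size* is the largest number of users on whose uploads some $D_i$ depends, once the movements and the seed are fixed.

*2) Strength.* For $g=(g_1,\dots,g_M)$ with mean $\bar g$, let $\Phi(g)$ be the expectation of $Y^t$ when all uploads of the last $k$ rounds are $g_m+\xi_m^\tau$. Equal weights give $\Phi(g)=q\bar g$. The *strength* is
$$\Gamma=\sup_{g\ne0}\frac{\operatorname{dist}(\Phi(g),\mathbb R\bar g)}{\max_m\|g_m\|}.$$
Thus $\Gamma=0$ means that, in expectation, attention only rescales the averaged gradient.

### B. Convergence Analysis

A scheme is *reliable* if, for every problem and every $w^0$, the probability that $w^t$ converges tends to one as $t_0\to\infty$. The limit need not minimize $f$.

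A scheme *cycles* on a problem if there are a simple closed curve $\mathcal K$ and a nonempty open set of initial models from which, with probability tending to one as $t_0\to\infty$, the set of limit points of $(w^t)$ is $\mathcal K$. Such a scheme is not reliable.

The first lemma links (1) to the mean flow
$$\dot w=-\phi(w),\qquad\phi(w)=\Phi\big(\nabla F_1(w),\dots,\nabla F_M(w)\big). \tag{2}$$
It adapts standard stochastic approximation arguments [14], [15] to discontinuous rules with memory.

**Lemma 1.** *Let $\mathcal K$ be an asymptotically stable equilibrium or periodic orbit of (2), and let $w^0$ lie in its basin. With probability tending to one as $t_0\to\infty$, the iterates are bounded and their set of limit points is $\mathcal K$.*

*Proof:* See Appendix A.

The next lemma shows that any bias at a stationary point of $f$ can be turned into a cycle. Placing prescribed dynamics on an attracting hyperplane follows an idea of Smale [16], and we use the controller canonical form [17] to do it.

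**Lemma 2.** *Let $d>2kM\ln M$. If $\Phi(g)\ne0$ for some $g$ with $\bar g=0$, then the scheme cycles on some problem.*

*Proof:* See Appendix B.

The third lemma says that bounded functions of a minority cannot recognize that the whole population sums to zero. It is a finite-population relative of Hoeffding's bounded completeness results [18]. Its proof runs the Boyer–Moore majority vote [19] on shift operators.

**Lemma 3.** *Let $V$ be a real vector space and let $b=\sum_{i=1}^N\mathbb E\,h_i$. Here $h_i:V^M\to[-C_0,C_0]$ is a random function that depends only on the coordinates in a random set $T_i$. Suppose that $b(x)=0$ whenever $\sum_mx_m=0$.*

*(a) If always $|T_i|<M/2$, then $b\equiv0$.*

*(b) If each $T_i$ contains each user independently with probability at most $\rho$, then $\sup|b|\le NC_0(16\rho)^{M/2}$.*

*Proof:* See Appendix C.

Combining the lemmas gives the first main result.

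**Theorem 1.** *Let $d>2kM\ln M$. For any mobility matrix, under handover or dropout, consider an edge or cloud attention scheme with memory $k$. Either it cycles on some problem, or both of the following hold:*

*(a) if its context size is less than $M/2$, then $\Gamma=0$;*

*(b) whatever its context size,*
$$\Gamma\le2Nk^{1/2}M^{3/2}(16\rho)^{M/2}. \tag{3}$$

*Proof:* See Appendix D.

**Remark 1:** The obstruction is an attractor of the mean flow, so a smaller learning rate does not remove it. The scheme may also be tuned to $M$, $s$ and the mobility matrix.

**Remark 2:** Part (b) covers aggregators that use everything they hear. For fixed $N$, $k$ and $\rho<1/16$, reliable attention has exponentially small strength in $M$.

## IV. Majority Attention

We now show that a majority suffices. The mean of a random half of a population is distributed symmetrically about the population mean, because the complementary half is equally likely. This fact also underlies half-sample replication in surveys [20]. We use such a mean as the attention query.

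### A. Algorithm Description

Fix $\sigma>0$. An aggregator that has heard at most $\lceil M/2\rceil$ distinct users in the last $k$ rounds uses equal weights. Otherwise, with $n$ users in its current cohort, it proceeds as follows.

*1) Pairing.* It draws uniformly random disjoint pairs from the cohort. The *full* variant draws $\lfloor n/2\rfloor$ pairs. The *minimal* variant draws one pair if $n\ge2$.

*2) Query.* For each pair $(m,l)$, it draws an ordered list of $\lceil M/2\rceil-1$ other users, uniformly without replacement from those it has heard. With $\tilde v_j$ denoting their latest stored uploads, it forms
$$z=\frac2M\Big(\frac{v_m^t+v_l^t}{2}+\sum_j\tilde v_j\Big),$$
where the last term of the sum is halved if $M$ is odd. The coefficients in $z$ sum to one.

*3) Weighting.* Unpaired users receive weight $1/n$. The pair receives
$$\beta_m=\frac2n\cdot\frac{e^{\sigma\langle v_m^t,z\rangle}}{e^{\sigma\langle v_m^t,z\rangle}+e^{\sigma\langle v_l^t,z\rangle}},\qquad\beta_l=\frac2n-\beta_m .$$

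Both variants are attention schemes in the sense of Section III. The minimal variant has context size at most $\lceil M/2\rceil+1$.

### B. Convergence Analysis

Let $\nu M$ be the expected total number of pairs drawn in a round. We have $\nu>0$, since all users share one cohort with positive probability.

**Theorem 2.** *Let $d\ge2$. For every mobility matrix, access mode, memory $k$ and $\sigma>0$, both variants satisfy*
$$\Phi(g)=\big(qI+\nu K(g)\big)\bar g, \tag{4}$$
*where $K(g)$ is symmetric and positive definite. Moreover:*

*(a) On every problem and from every $w^0$, the iterates converge to the minimizer of $f$ with probability tending to one as $t_0\to\infty$.*

*(b) $\Gamma\ge\nu/4$. If $\min_i\rho_i>1/2$, then the full variant has $\nu\to q/2$ as $M\to\infty$.*

*(c) For possibly non-convex losses that are bounded below and have bounded Lipschitz gradients, the constant learning rate $T^{-1/2}$ gives*
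$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w^t)\|^2=O(T^{-1/2}).$$

*Proof:* See Appendix E.

**Remark 3:** By (4), the mean flow decreases $f$ strictly faster than that of equal weighting at every non-stationary point. The constant in (c) depends on the network and the losses, but there is no error floor.

**Corollary 1.** *Let $d>2kM\ln M$. The smallest context size of a reliable scheme with positive strength is $\lceil M/2\rceil$ or $\lceil M/2\rceil+1$.*

This follows from Theorem 1(a) and Theorem 2(a), (b).

## V. Performance Evaluation

We evaluate analytically two settings from [1].

### A. Impact of User Mobility on the Required Memory

Let all cells have the same staying probability $p_s$. Call a memory $k$ *insufficient* if, for all $M$ and $d>2kM\ln M$, every reliable scheme has
$$\Gamma\le2Nk^{1/2}M^{3/2}(4/5)^{M/2}.$$
Call it *sufficient* if majority attention has $\Gamma\ge q/8-o(1)$ as $M\to\infty$.

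**Corollary 2.** *(a) Consider edge attention with handover on a line of $N\ge41$ cells, and put $k^*=(N-1)^2/(1-p_s)$. Then $k\le1+k^*/6400$ is insufficient and $k\ge3k^*$ is sufficient.*

*(b) For cloud attention with dropout, $k\le1/(20p_s)$ is insufficient and $k\ge2/p_s$ is sufficient.*

*(c) For cloud attention with handover, $k=1$ is sufficient.*

*Proof:* See Appendix F.

Faster users therefore reduce the required memory in case (a) and increase it in case (b). With handover, the cloud can apply attention without storing past uploads.

### B. The Cosine Attention of MACFL

The scores of MACFL compare whole models, so they need a separate argument. We take $\kappa_2=1$, exact gradients and the ordinary cosine.

Starting from $w$, user $m$ takes $\kappa_1$ steps of size $\eta$ against the personalized gradient
$$\big(I-\varrho\nabla^2F_m(x)\big)\nabla F_m\big(x-\varrho\nabla F_m(x)\big)$$
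at its current point $x$, with or without the Hessian factor. It uploads the result $w_m$ with handover. Each nonempty cell averages these models with weights proportional to $e^{-\sigma_1\cos(w_m,w)}$. The cloud averages the resulting cell models $w_{c_i}$ with weights proportional to $e^{-\sigma_2\cos(w_{c_i},w)}$, and obtains $w^+$.

To remove the fluctuation caused by random association, we damp the cloud step:
$$w^{t+1}=w^t+(t+t_0)^{-\alpha}(w^+-w^t).$$

**Theorem 3.** *Let $d=2$. For every $M\ge3$, every mobility matrix, and all $\eta,\sigma_1>0$, $\sigma_2,\varrho\ge0$ and $\kappa_1\ge1$, damped MACFL cycles on some problem. The losses differ only by linear terms, their condition number is bounded by an absolute constant, and their smoothness constant can be made arbitrarily small.*

*Proof:* See Appendix G.

**Remark 4:** The example can satisfy the learning-rate condition of [1, Theorem 2]. It shows that the attention coefficients cannot be treated as constants, since constant coefficients would make the leading-order field in Appendix G a gradient field. The losses depend on $\eta$. For fixed losses and $w\neq0$, the weights become uniform as $\eta\to0$.

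## VI. Conclusion

Similarity-based attention can change the expected direction of training and remain reliable only if it consults about half of the users. Mobility determines how long an aggregator must listen to reach that number.

Several cases remain open. These are the context size $\lceil M/2\rceil$, coverages between $1/16$ and $1/2$, low dimensions, unbounded memory, and general weights that depend on the model or on individual coordinates. Our cycles are worst-case constructions and do not show how often cycling occurs on real data.

## Appendix

### A. Proof of Lemma 1

Let $\mathcal W$ be a compact neighborhood of $\mathcal K\cup\{w^0\}$ inside the basin. Let $\mathcal U$ be a compact neighborhood, also inside the basin, of the closure of the forward orbit of $\mathcal W$. Let $\varsigma$ be the first round with $w^t\notin\mathcal U$.

Write $u=t-k+1$, and let $\mathcal F_u$ be the history at the start of round $u$. Let $\Theta(w,X)$ be the expectation of $Y^t$ when $X^u=X$ and the model is frozen at $w$ during rounds $u,\dots,t$. It is a Gaussian convolution, hence smooth in the gradients, and its stationary average over $X$ is $\phi(w)$. Modify both functions outside $\mathcal U$ to be bounded and Lipschitz, preserving this relation.

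On $\{w^u\in\mathcal U\}$, with $C$ independent of $t$ and $t_0$,
$$\mathbb E[\|Y^\tau\|^2\mid\mathcal F_u]\le C\quad(u\le\tau\le t),\qquad\big\|\mathbb E[Y^t\mid\mathcal F_u]-\Theta(w^u,X^u)\big\|\le C\eta_u. \tag{5}$$

The first bound follows by induction from $\|Y^\tau\|\le\max_m\|v_m^\tau\|$ and the Lipschitz gradients. For the second, compare the actual and frozen conditional laws of the uploads, movements and seeds in these rounds. By the chain rule, their relative entropy is
$$\frac1{2s^2}\sum_{\tau,m}\mathbb E\big[\|\nabla F_m(w^\tau)-\nabla F_m(w^u)\|^2\mid\mathcal F_u\big]\le C\eta_u^2 .$$
This bounds $\int(\sqrt p-\sqrt{p'})^2$ for their densities $p,p'$. Cauchy–Schwarz applied to $\int Y^t(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$ now gives (5).

The chain $X^t$ is finite, irreducible and aperiodic. With $\mathsf P$ its transition operator, $\hat\Theta=\sum_{j\ge0}\mathsf P^j(\Theta-\phi)$ is bounded, is Lipschitz in $w$, and satisfies $\hat\Theta-\mathsf P\hat\Theta=\Theta-\phi$. Put $R_u=\hat\Theta(w^u,X^u)$ and
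$$Z_t=Y^t-\mathbb E[Y^t\mid\mathcal F_u]+\hat\Theta(w^u,X^{u+1})-\mathsf P\hat\Theta(w^u,X^u).$$
By (5) and the Lipschitz bounds, on $\{w^u\in\mathcal U\}$,
$$Y^t-\phi(w^t)=Z_t+R_u-R_{u+1}+\varepsilon_t,\qquad\mathbb E[\|\varepsilon_t\|\mid\mathcal F_u]\le C\eta_u. \tag{6}$$

Along each residue class modulo $k$, the variables $1_{\{u<\varsigma\}}Z_t$ are martingale differences with bounded variance. Apply Doob's inequality to them, and summation by parts to the $R_u$. It follows that the series
$$\sum_{t\ge k-1}\eta_t1_{\{u<\varsigma\}}\big(Y^t-\phi(w^t)\big)$$
converges almost surely. The expected supremum of its partial sums is at most $C\big((\sum\eta_t^2)^{1/2}+\sum\eta_t^2\big)$, which tends to zero as $t_0\to\infty$. The first $k-1$ rounds add $O(\eta_0)$ in expectation.

Choose $\epsilon$ so that the $2\epsilon$-neighborhood of $\mathcal K$ lies in $\mathcal W$ and the $\epsilon$-neighborhood of the forward orbit of $\mathcal W$ lies in $\mathcal U$. Choose a time $T_*$ after which the flow keeps $\mathcal W$ within $\epsilon$ of $\mathcal K$. Split the rounds into blocks with $\sum\eta_t\in[T_*,T_*+1]$.

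When the partial sums and $\eta_0$ are small enough, Gronwall's inequality keeps each block within $\epsilon$ of the flow line from its first point. Each block then remains in $\mathcal U$ and ends in $\mathcal W$, so $\varsigma=\infty$.

Since the series converges, the tracking error over any fixed time span tends to zero. The limit set is therefore a nonempty compact invariant subset of the basin. It lies in $\mathcal K$, and hence equals $\mathcal K$. ∎

### B. Proof of Lemma 2

*Step 1: the origin is a regular zero.* The map $\Phi$ is a Gaussian convolution of a function of linear growth, so it is real-analytic. It is symmetric in the users and commutes with orthogonal maps. Hence $\Phi(0)=0$, and the partial Jacobians satisfy $\partial_m\Phi(0)=\lambda I$ for a common $\lambda$.

Let $\Xi$ be the sum of all $kM$ noise vectors in the window. Differentiating the Gaussian density at $g=0$ gives $Md\lambda=s^{-2}\mathbb E\langle Y^t,\Xi\rangle$. Write $\xi_m^t=\Xi/(kM)+\zeta_m$. The $\zeta_m$ are centered Gaussians, independent of $\Xi$, with covariance at most $s^2I$. Since the weights are convex and the movements are independent of the noise,
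$$Md\lambda\ge\frac q{s^2}\,\mathbb E\Big[\frac{\|\Xi\|^2}{kM}+\min_m\langle\zeta_m,\Xi\rangle\Big]\ge q\big(d-\sqrt{2kMd\ln M}\big)>0 .$$

*Step 2: a zero with non-proportional Jacobians.* The implicit function theorem gives an analytic map $\chi$ near $0$, with $\chi(0)=0$, such that
$$\Phi\big(g_1+\chi(g),\dots,g_M+\chi(g)\big)=0.$$
At these zeros put $B_m=\partial_m\Phi$ and $B=\sum_mB_m$. On a small ball, $B+B^\top\succ0$ and $\partial_m\chi=-B^{-1}B_m$.

Suppose every $\partial_m\chi$ is a scalar matrix throughout the ball. Then the $j$th coordinate of $\chi$ depends only on the $j$th coordinates of the $g_m$. Taking $j=1$ and $j=2$ shows that the scalars are constant, hence equal to their value $-1/M$ at the origin. So $\chi(g)=-\bar g$. By analyticity, $\Phi$ vanishes on $\{\bar g=0\}$, contrary to the hypothesis.

After relabeling, there is thus a zero $g^\circ$ at which $B+B^\top\succ0$ and $B^{-1}B_1$ is not scalar.

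*Step 3: a controllable system.* Take a unit vector $e$ that is not an eigenvector of $B^{-1}B_1$. Let $\Pi$ be the projection onto $e^\perp$ along $Be$, and put
$$a=\Pi B_1e\ne0,\qquad Q=\Pi B|_{e^\perp},\qquad n=d-1.$$
For nonzero $x\perp e$ we have $Qx=B(x-ce)\perp e$ for some scalar $c$. Therefore $\langle x,Qx\rangle=\langle x-ce,B(x-ce)\rangle>0$.

We claim that some $H\succ0$ makes $a,QHa,\dots,(QH)^{n-1}a$ a basis of $e^\perp$. The determinant of these vectors is a polynomial in the symmetric matrix $H$. It is enough to find one symmetric $H$ at which it is nonzero.

Put $b_1=a$ and $V_j=\operatorname{span}(b_1,\dots,b_j)$. Given independent $b_1,\dots,b_j$ with $j<n$, require
$$\langle b_i,Q^{-1}b_{j+1}\rangle=\langle b_j,Q^{-1}b_{i+1}\rangle\qquad(i<j).$$
The solutions $b_{j+1}$ form a translate of $Q(V_{j-1}^\perp)$. By positivity of $Q$, this space is complementary to $V_{j-1}$, so some solution lies outside $V_j$. The constraints ensure that the assignments $Hb_j=Q^{-1}b_{j+1}$, $j<n$, extend to a symmetric $H$. This proves the claim.

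Fix $H\succ0$ as claimed and put $J=-QH$. Choose a functional $\ell$ with $\ell J^ja=0$ for $j<n-1$ and $\ell J^{n-1}a=-1$. The matrix $(\ell J^{i+j}a)_{0\le i,j<n}$ is anti-triangular and invertible, so $z_j=\ell J^jx$ are coordinates. In them, the system
$$\dot x=Jx-h(x)a \tag{7}$$
reads $\dot z_j=z_{j+1}$ for $j<n-1$ and $\dot z_{n-1}=\ell J^nx+h(x)$.

The choice of $h$ therefore produces any scalar equation of order $n$ for $z=z_0$. We choose
$$\Big(1+\frac d{dt}\Big)^{n-2}r=0,\qquad r=\ddot z+(z^2+\dot z^2-1)\dot z+z .$$
It has the periodic solution $z=\cos t$. In the coordinates $(z,\dot z,r,\dots,r^{(n-3)})$ the linearization is block triangular. The planar block has divergence $-2\sin^2t$, and the other block has only the eigenvalue $-1$. All nontrivial Floquet multipliers thus equal $e^{-2\pi}$.

*Step 4: the losses.* Write $w=x+ye$ with $x\perp e$. Define $h_0(x)$ by
$$\langle e,\;BHx+h_0Be+hB_1e\rangle=0,$$
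and then cut $h$ and $h_0$ off smoothly outside a ball containing the orbit in its interior. Let $\theta$ be smooth and compactly supported, with $\theta(y)=y$ near $0$. Put
$$\varphi_m(w)=\tfrac12\langle x,Hx\rangle+\theta(y)\big(h_0(x)+1_{\{m=1\}}h(x)\big)+\tfrac\Lambda2y^2 .$$
If $\sup|\theta|$ is small, the $xx$ block of the Hessian is at least $H/2$. For large $\Lambda$, each $\varphi_m$ is then strongly convex with bounded Hessian.

Consider the field $-\sum_mB_m\nabla\varphi_m$ near the orbit. It preserves $\{y=0\}$ and equals (7) there. Transversally,
$$\dot y=-y\big(\Lambda\langle e,Be\rangle+\langle e,B\nabla h_0+B_1\nabla h\rangle\big).$$
For large $\Lambda$ the orbit is hyperbolic and attracting in $\mathbb R^d$.

Finally, let $F_m(w)=\langle g_m^\circ,w\rangle+\epsilon\varphi_m(w)$. As $\epsilon\to0$, we have $\phi/\epsilon\to\sum_mB_m\nabla\varphi_m$ in $C^1$ on compact sets. A hyperbolic attracting orbit persists under small $C^1$ perturbations, by the implicit function theorem for its return map. Lemma 1 completes the proof. ∎

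### C. Proof of Lemma 3

Fix $x$ and put $c=-\sum_mx_m$. Let $\tau_j$ act on bounded functions by adding $c$ to the $j$th argument. These operators commute and preserve the supremum norm. For an integer $R\ge1$ define
$$E_{jl}=\frac1R\sum_{r=0}^{R-1}(\tau_j\tau_l^{-1})^r .$$
Then $\|E_{jl}\|\le1$, $\|I-E_{jl}\|\le2$ and $\|(\tau_j-\tau_l)E_{jl}\|\le2/R$.

Process the users $j=1,\dots,M$ with a stack. If the stack is empty, push $j$. Otherwise, with $l$ on top, branch in two ways:

- push $j$ and record the factor $E_{jl}$;
- pop $l$, discard the pair $\{j,l\}$, and record the factor $I-E_{jl}$.

There are at most $2^{M-1}$ leaves. For a leaf $\ell$, let $P_\ell$ be the product of its factors and $p\le M/2$ its number of discarded pairs. Let $j(\ell)$ be the top of its final stack, or $1$ if that stack is empty. We have $\sum_\ell P_\ell=I$ and $\|P_\ell\|\le2^p$.

Every shift occurring in $P_\ell$ preserves the sum of the arguments. So $(\tau_{j(\ell)}P_\ell b)(x)$ involves only values of $b$ at zero-sum points, and it vanishes. Hence
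$$b(x)=\sum_{i,\ell}\mathbb E\big[(I-\tau_{j(\ell)})P_\ell h_i\big](x). \tag{8}$$
For each leaf and each realization of $(h_i,T_i)$ there are three cases.

1. *A discarded pair $\{j,l\}$ misses $T_i$.* Then $(I-E_{jl})h_i=0$, and the term vanishes.
2. *The final stack contains some $l\notin T_i$.* Then the term equals $(\tau_l-\tau_{j(\ell)})P_\ell h_i$. Any two adjacent stack entries contribute their factor $E$ to $P_\ell$. Telescoping along the stack bounds the term by $2^{p+1}MC_0/R$.
3. *$T_i$ meets every discarded pair and contains the final stack.* Then $|T_i|\ge M-p\ge M/2$, and the term is at most $2^{p+1}C_0$ in absolute value.

Let $R\to\infty$. In (a), the third case never occurs, so $b(x)=0$. In (b), it has probability at most $(2\rho)^p\rho^{M-2p}$. Each term of (8) then contributes at most $2C_04^p\rho^{M-p}\le2C_0(4\rho)^{M/2}$, and summing gives the claim. ∎

### D. Proof of Theorem 1

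Suppose the scheme cycles on no problem. By Lemma 2, $\Psi(g)=\Phi(g)-q\bar g$ vanishes on $\{\bar g=0\}$. With $\omega$ denoting the movements and seeds,
$$\Psi=\sum_i\mathbb E_\omega\Psi_{i,\omega},\qquad\Psi_{i,\omega}=\frac{|\mathcal S_i^t|}M\,\mathbb E_\xi D_i .$$

Fix a unit vector $e$. Since $d>M$ and $\Psi$ commutes with orthogonal maps, it suffices to consider $g\in(e^\perp)^M$. Put $a_m(g)=\langle e,\partial_m\Psi(g)e\rangle$.

Reflection in $e^\perp$ shows that $\Psi(g)\perp e$. For $x\perp e$, differentiate the equivariance identity along the rotations generated by $ex^\top-xe^\top$, and take the component along $e$. This gives $\sum_ma_m\langle x,g_m\rangle=\langle x,\Psi\rangle$. Thus
$$\Psi(g)=\sum_ma_m(g)g_m. \tag{9}$$

If $\bar g=0$ and the $g_m$ span a space of dimension $M-1$, then (9) forces $a_1=\dots=a_M$. Such tuples are dense among the zero-sum tuples. By continuity, $a_m-a_1$ vanishes whenever $\bar g=0$.

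Differentiating the Gaussian density gives
$$\langle e,\partial_m\Psi_{i,\omega}e\rangle=\frac{|\mathcal S_i^t|}{Ms^2}\,\mathbb E_\xi\Big[\langle D_i,e\rangle\sum_{\tau=t-k+1}^t\langle\xi_m^\tau,e\rangle\Big].$$
A probability vector lies within Euclidean distance one of the uniform vector, and all $g_l\perp e$. Hence $\langle D_i,e\rangle^2\le\sum_l\langle\xi_l^t,e\rangle^2$. By Cauchy–Schwarz, the displayed quantity is at most $\sqrt{kM}$ in absolute value. It depends only on the users on which $D_i$ depends, and all of them were heard by aggregator $i$ in the window.

Users are heard independently, with probability $\rho_i$. So Lemma 3 applies to $b=a_m-a_1$ with $V=e^\perp$ and $C_0=2\sqrt{kM}$. Both claims now follow from
$$\Phi(g)=(q+Ma_1)\bar g+\sum_m(a_m-a_1)g_m. \qquad∎$$

### E. Proof of Theorem 2

Freeze the gradients at $g$. With $a=v_m^t-v_l^t$, the pair $(m,l)$ adds $\frac1Ma\tanh(\sigma\langle a,z\rangle/2)$ to the equal-weight update. The users are exchangeable, so
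$$\Phi(g)=q\bar g+\nu\,\mathbb E\big[a\tanh(\sigma\langle a,z\rangle/2)\big], \tag{10}$$
where the pair and the query users form a uniformly random list of distinct users.

Let $A$ be the set of query users whose uploads are not halved, and let $A'$ be the set of users outside the list. These sets have equal size, and
$$\zeta:=z-\bar g=\frac1M\Big(\sum_{j\in A}g_j-\sum_{j\in A'}g_j\Big)+\text{centered Gaussian noise}.$$
This noise is independent of $a$ given the list, because $\xi_m^t+\xi_l^t$ is independent of $\xi_m^t-\xi_l^t$. Exchanging $A$ with $A'$ and negating the noise shows that $(a,\zeta)$ and $(a,-\zeta)$ have the same law.

Put $x=\sigma\langle a,\bar g\rangle$ and $y=\sigma\langle a,\zeta\rangle$. Since
$$\frac12\Big(\tanh\frac{x+y}2+\tanh\frac{x-y}2\Big)=\frac{\sinh x}{\cosh x+\cosh y},$$
we obtain (4) with
$$K(g)=\sigma\,\mathbb E\Big[\frac{\sinh x}{x(\cosh x+\cosh y)}\,aa^\top\Big].$$
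The scalar factor, extended continuously to $x=0$, lies in $(0,\frac12]$. Since $a$ has a density, $K(g)\succ0$.

*(a)* Along (2), $\frac d{dt}f\le-q\|\nabla f\|^2$. The minimizer is therefore globally asymptotically stable, and Lemma 1 applies.

*(b)* Let $e_*=(e_1+e_2)/\sqrt2$ and $g_m=R(e_1\pm e_*/2)$, with $\lfloor M/2\rfloor$ plus signs. Every convex combination of the $g_m$ has inner product at least $R/5$ with $e_*$. As $R\to\infty$, the expectation in (10) is thus $R(p'e_*+o(1))$, where $p'\ge\frac12$ is the probability that the pair has opposite signs.

Also $\operatorname{dist}(e_*,\mathbb R\bar g)\ge1/\sqrt2$ and $\|g_m\|\le\sqrt2R$. This gives $\Gamma\ge\nu/4$.

If $\min_i\rho_i>\frac12$, the law of large numbers shows that every aggregator has heard enough users with probability tending to one. At most $N$ uploaders are then unpaired, so $\nu\to q/2$.

*(c)* With bounded gradients, (5) and (6) hold on all of $\mathbb R^d$. Take the inner product of (6) with $\nabla f(w^u)$, take expectations, and sum over $t<T$. The $Z_t$ contribute zero. The other terms contribute $O(1+\eta T)$, after summation by parts for the $R_u$. Replacing $\nabla f(w^u)$ by $\nabla f(w^t)$ costs $O(\eta)$ per round. By (4) and then smoothness,
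$$q\sum_{t<T}\mathbb E\|\nabla f(w^t)\|^2\le\sum_{t<T}\mathbb E\langle\nabla f(w^t),Y^t\rangle+O(1+\eta T)\le\frac{f(w^0)-\inf f}\eta+O(1+\eta T).$$
Set $\eta=T^{-1/2}$. ∎

### F. Proof of Corollary 2

By (3) and Theorem 2(b), $k$ is insufficient if $\rho\le\frac1{20}$ and sufficient if $\min_i\rho_i>\frac12$.

*(a)* The chain is the folding of a lazy symmetric walk on a cycle of length $2(N-1)$ with a uniform start. Each cell has at most two preimages, so $\rho$ is at most the expected range of the walk divided by $N-1$.

By Lévy's reflection inequality, the expected maximum of the walk on $\mathbb Z$ is at most its standard deviation. Hence
$$\rho\le\frac{1+2\sqrt{(k-1)(1-p_s)}}{N-1},$$
which is at most $\frac1{20}$ in the stated range. Conversely, every expected hitting time is at most $k^*$. Markov's inequality gives $\rho_i\ge\frac23$ for $k\ge3k^*$.

*(b), (c)* Here $\rho=1-(1-p_s)^k$ and $\rho=1$, respectively. ∎

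### G. Proof of Theorem 3

Identify $\mathbb R^2$ with $\mathbb C$. Put $u_m=e^{\mathrm i\pi/12}e^{2\pi\mathrm im/3}$ for $m\le3$ and $u_m=0$ otherwise, so that $\sum_mu_m=0$. For a strongly convex $\varphi$ chosen below and a small $r>0$, let
$$F_m(w)=\frac{r^3\varphi(w)-r\langle u_m,w\rangle}{\eta\kappa_1}.$$

For small $r$, all quantities below are smooth in $(r,w)$ on $|w-1|\le\frac12$. The remainders therefore hold in $C^1$ there. We have
$$w_m-w=ru_m-r^3\nabla\varphi(w)+O(r^4),$$
$$\cos(w+\Delta,w)=1-\theta(\Delta)+O(|\Delta|^3),\qquad\theta(\Delta)=\tfrac12\big(\operatorname{Im}(\Delta/w)\big)^2 .$$

Let the $N'$ nonempty cells have sizes $n_i$, and let $\mu_i$ be the mean of the $u_m$ in cell $i$. Put $\mu=\frac1{N'}\sum_i\mu_i$. Expanding both softmax functions gives
$$w^+-w=r\mu-r^3\nabla\varphi+\frac{r^3}{N'}\sum_i\Big[\frac{\sigma_1}{n_i}\sum_{m\in\mathcal S_i}\theta(u_m)(u_m-\mu_i)+\sigma_2\,\theta(\mu_i)(\mu_i-\mu)\Big]+O(r^4).$$

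Given the sizes, the partition is uniform, so $\mathbb E\mu=0$. Put $G(w)=\frac1M\sum_m\theta(u_m)u_m$. Sampling without replacement gives
$$\mathbb E[\mu_i\mid m\in\mathcal S_i]=\frac{M-n_i}{n_i(M-1)}u_m,\qquad\mathbb E[\mu_j\mid\mathcal S_i]=-\frac{n_i}{M-n_i}\mu_i\quad(j\ne i),$$
$$\mathbb E[\theta(\mu_i)\mu_i]=\frac{(M-n_i)(M-2n_i)}{n_i^2(M-1)(M-2)}\,G .$$
Consequently,
$$\mathbb E[w^+-w]=r^3\big(cG(w)-\nabla\varphi(w)\big)+O(r^4), \tag{11}$$
where
$$c=\mathbb E\Big[\frac{\sigma_1M}{N'(M-1)}\sum_i\frac{n_i-1}{n_i}+\frac{\sigma_2M(N'-1)}{N'^2(M-1)(M-2)}\sum_i\frac{M-2n_i}{n_i^2}\Big].$$

The first term has positive expectation. The second is nonnegative. Indeed, it vanishes if $N'=1$, and if $n_1>M/2$, any other nonempty cell has $n_2<n_1$ and $M-2n_2\ge2n_1-M$. Hence $c>0$.

For $m\le3$ we have $|u_m|=1$ and $u_m^3=e^{\mathrm i\pi/4}$. Expanding $\theta$ and using $\sum_m u_m=0$ yields $G(w)=-3e^{\mathrm i\pi/4}/(8Mw^2)$. Thus
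$$cG(w)=-\frac{c'(1+\mathrm i)}{2w^2}\qquad\text{for some }c'>0.$$

Fix a smooth nondecreasing $\vartheta$ that is the identity on $[0,4]$ and is eventually constant. Let $\Omega$ be the radial function with $\nabla\Omega(z)=\frac12(1+\vartheta(|z|^2))z$. It is strongly convex with bounded Hessian. Choose
$$\varphi(w)=\langle cG(1),w\rangle+c'\delta^2\,\Omega\big((w-1)/\delta\big).$$
With $w=1+\delta z$, the flow of $cG-\nabla\varphi$ on $|z|\le2$ is
$$\dot z=c'\Big(\mathrm iz+\tfrac12(1-|z|^2)z\Big)+O(\delta).$$

At $\delta=0$, the unit circle is a hyperbolic attracting orbit. It persists for small $\delta$, and then in (11) for all sufficiently small $r$. Near this orbit, the damped iteration satisfies (5) with $k=1$ and a smooth $\Theta$. The proof of Lemma 1 therefore applies, and MACFL cycles.

The losses have the condition number of $\Omega$, and their smoothness constant is $O(r^3)$. ∎
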